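# A direct proof of stability for perception scheduling with finitely many admissible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with several perception modes must decide at each sample how much latency to accept in exchange for precision. Aldana-López, Aragüés and Sagüés proposed a scheduling strategy for linear robot models that moves freely among finitely many admissible sets of schedules. Their main theorem states that this strategy drives the expected state to the origin. We prove the theorem in one paragraph, from the definitions and under the same hypotheses, and obtain an exponential bound. No gauge functions, auxiliary lemmas or Lyapunov theorems are needed. We also give short proofs of their other three theorems. In particular, for a stabilizable system and a fixed horizon, their approximate optimality on compact sets becomes exact optimality for all initial data, using a number of sets exponential in the horizon.

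## 1 Introduction

A perception algorithm that runs for longer usually returns a better measurement, but it also leaves the controller waiting. When several such algorithms are available, the order in which they are used affects both the cost and the stability of the closed loop. Aldana-López, Aragüés and Sagüés [1] separate these two concerns with their stability preserving scheduling policy, SP². A finite list of *admissible* sets of schedules is prepared offline. Their main theorem [1, Section 3] guarantees that the expected state converges to zero however these sets are selected online, so the selection can be left to an optimizer.

The proof in [1, Appendices B and C.1] has four stages. It lists properties of gauge functions of star-convex sets, proves an invariance lemma, shows that two different gauges decrease, and finishes with a Lyapunov argument.

This note replaces those stages with one observation. Admissibility places the closed unit ball of a fixed norm inside an open set, and that set must then contain a ball of some radius $\rho>1$. By linearity, every completed schedule divides the norm of the state by at least $\rho$. The full proof is Appendix A.1, and it depends on no other result of this note or of [1]. The remaining theorems of [1] are treated separately in Sections 4 and 5.

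### 1.1 Related work

The model, the strategy and the original forms of Theorems 1–4 belong to [1]. The admissibility condition and the rule that selects a schedule go back to Fiacchini and Jungers [2]. They work with a single set, consisting of all sequences up to a given length, and build Lyapunov functions from unions of convex sets. For free switching among several sets, the only earlier proof we know is that of [1].

The tools used here are classical. Stanford and Urbano [3] studied stabilization by matrix products that depend on the state. Concatenating products of bounded length, each of which contracts a norm by a fixed factor, is a standard route to exponential decay. It appears in Sun and Ge [4, Theorem 3.9], together with a finite covering of the unit sphere. See Jungers and Mason [5, Section 2] for the discrete-time statement and [6, Example 1] for a worked instance. Finite-step control Lyapunov functions [7] rest on the same principle.

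The covering argument of [4] chooses a contraction factor and then builds one switching law that achieves it. In Theorem 1 the laws are given, and we read a common factor directly from the definition of admissibility. Our contribution there is the shorter derivation, not a new stability mechanism. For Theorem 4 we borrow the covering argument itself and apply it after a prescribed initial segment.

### 1.2 Notation

A symmetric positive definite matrix $M_0\in\mathbb R^{n\times n}$ is fixed throughout. We write
$$\|\mathbf x\|:=\sqrt{\mathbf x^TM_0\mathbf x}$$
and use the same symbol for the induced matrix norm. Balls are taken in this norm and centered at the origin. The interior and boundary of a set $\mathbb S$ are $\operatorname{int}(\mathbb S)$ and $\partial\mathbb S$. The length of a finite sequence $\gamma$ is $\operatorname{len}(\gamma)$, and $\nu\oplus\gamma$ is $\nu$ followed by $\gamma$. The adjugate of a matrix $G$ is $\operatorname{adj}G$.

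## 2 Problem statement

We recall the setting of [1]. There are $D$ perception modes, and mode $d$ has latency $\Delta^d>0$, noise covariance $\Sigma^d$, gain $L^d$ and penalty $r^d>0$. A *perception schedule* is a deterministic sequence $p=\{p_k\}_{k\ge0}$ of modes. It fixes the sampling instants $\tau_0=0$ and $\tau_{k+1}=\tau_k+\Delta^{p_k}$. On $[\tau_k,\tau_{k+1})$ the state obeys
$$\mathrm d\mathbf x=(A\mathbf x+B\mathbf u[k])\,\mathrm dt+\mathrm d\mathbf w,$$
where $\mathbf w$ is a Wiener process and $\mathbf x(0)\sim\mathcal N(\bar{\mathbf x}_0,P_0)$. The measurement $\mathbf z[k]$ is $C\mathbf x(\tau_k)$ plus centered Gaussian noise of covariance $\Sigma^{p_k}$, and it arrives at $\tau_{k+1}$. The input is
$$\mathbf u[k]=L^{p_k}\,\mathbb E\{\mathbf x(\tau_k)\mid \mathbf z[0],\dots,\mathbf z[k-1]\}.$$

**Problem 1 (Perception scheduling [1]).** Fix $T_f,\lambda_r,\lambda_{\mathbf x}>0$ and positive semi-definite $Q,Q_f$. Find a schedule that minimizes
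$$
\mathcal J(p;\bar{\mathbf x}_0,P_0)=\frac{\lambda_r}{T_f}\sum_{k:\,\tau_k\le T_f}r^{p_k}
+\lambda_{\mathbf x}\,\mathbb E\left\{\frac1{T_f}\int_0^{T_f}\mathbf x^TQ\mathbf x\,\mathrm dt+\mathbf x(T_f)^TQ_f\mathbf x(T_f)\right\}\tag{1}
$$
and, whenever this is possible, makes $\mathbb E\{\mathbf x(t)\}\to0$.

Put $\bar{\mathbf x}[k]:=\mathbb E\{\mathbf x(\tau_k)\}$. Since $\mathbb E\{\mathbf u[k]\}=L^{p_k}\bar{\mathbf x}[k]$,
$$\mathbb E\{\mathbf x(\tau_k+s)\}=\Big(e^{As}+\int_0^se^{A\sigma}\mathrm d\sigma\,BL^{p_k}\Big)\bar{\mathbf x}[k],\qquad 0\le s\le\Delta^{p_k}.$$
The matrix in parentheses is uniformly bounded, so $\mathbb E\{\mathbf x(t)\}\to0$ exactly when $\bar{\mathbf x}[k]\to0$. Denoting its value at $s=\Delta^{p_k}$ by $\Lambda_{p_k}$, we obtain the switched system
$$\bar{\mathbf x}[k+1]=\Lambda_{p_k}\bar{\mathbf x}[k],\qquad \bar{\mathbf x}[0]=\bar{\mathbf x}_0.\tag{2}$$
The matrices $\Lambda_1,\dots,\Lambda_D$ need not be invertible.

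The results are arranged as follows.

- Section 3 gives the main theorem, on the stability of (2).
- Section 4 relates the decay rate to the admissibility test of [1] and rederives the equations behind that test.
- Section 5 concerns the minimization of (1).

## 3 Schedules that preserve stability

For a nonempty finite sequence of modes $\gamma=(\gamma_0,\dots,\gamma_{q-1})$, let
$$\Lambda^\gamma:=\Lambda_{\gamma_{q-1}}\cdots\Lambda_{\gamma_0},\qquad M_\gamma:=(\Lambda^\gamma)^TM_0\Lambda^\gamma ,$$
so that $\mathbf x^TM_\gamma\mathbf x=\|\Lambda^\gamma\mathbf x\|^2$. A *set of schedules* $\Gamma$ is a nonempty finite set of such sequences. Define
$$\mathbb S_0:=\{\mathbf x:\|\mathbf x\|\le1\},\qquad
\mathbb S_\gamma:=\{\mathbf x:\|\Lambda^\gamma\mathbf x\|\le1\},\qquad
\mathbb S^\star_\Gamma:=\bigcup_{\gamma\in\Gamma}\mathbb S_\gamma .$$

**Definition 1 (Admissibility).** $\Gamma$ is admissible if $\mathbb S_0\subset\operatorname{int}(\mathbb S_\Gamma^\star)$.

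At a state $\mathbf x$, a schedule is selected from $\Gamma$ by the rule
$$\gamma^\star(\mathbf x;\Gamma)\in\operatorname*{arg\,min}_{\gamma\in\Gamma}\|\Lambda^\gamma\mathbf x\|,\tag{3}$$
with ties broken arbitrarily.

**Definition 2 (SP² strategy [1, Algorithm 1]).** Given admissible sets $\Gamma^1,\dots,\Gamma^m$, put $k_0=0$ and repeat for $j=0,1,\dots$:

1. Choose any $i\in\{1,\dots,m\}$.
2. Starting at step $k_j$, apply all the modes of $\gamma=\gamma^\star(\bar{\mathbf x}[k_j];\Gamma^i)$ in order.
3. Set $k_{j+1}=k_j+\operatorname{len}(\gamma)$.

Let $\ell$ be the greatest length of a schedule in $\Gamma^1\cup\dots\cup\Gamma^m$, and let $K:=\max\{1,\|\Lambda_1\|,\dots,\|\Lambda_D\|\}$.

**Theorem 1 (Main theorem).** *Let $\Gamma^1,\dots,\Gamma^m$ be admissible, with $1\le m<\infty$. There is $\rho>1$ such that every trajectory of (2) under the SP² strategy satisfies*
$$\|\bar{\mathbf x}[k]\|\le K^{\ell}\rho^{-\lfloor k/\ell\rfloor}\|\bar{\mathbf x}_0\|,\qquad k\ge0.\tag{4}$$
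*In particular, $\lim_{k\to\infty}\bar{\mathbf x}[k]=0$ for every initial state and every sequence of choices.*

*Proof.* See Appendix A.1. The later theorems are also proved in Appendix A. ∎

**Remark 1.** The limit is the conclusion stated in [1], and (4) is additional. The direct proof also settles two points in [1, Appendix C.1]. First, convergence is inferred there from the strict decrease of $\|\bar{\mathbf x}[k_j]\|$. Strict decrease alone is insufficient (Section 6.2), and $\rho$ provides the required uniformity. Second, the states between decisions are bounded there by a spectral radius, where an operator norm is needed.

## 4 Admissibility checking

The admissibility test of [1] is based on the number
$$R(\Gamma):=\min_{\mathbf x\in\partial\mathbb S^\star_\Gamma}\|\mathbf x\|^2,$$
which we take to be $+\infty$ if the boundary is empty. The same number certifies a decay rate.

**Theorem 2.** *A set of schedules $\Gamma$ is admissible if and only if $R(\Gamma)>1$. In Theorem 1 one may take any real $\rho$ with $1<\rho\le\min_i\sqrt{R(\Gamma^i)}$.*

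To compute $R(\Gamma)$, the method of [1] examines, for nonempty $\Gamma'\subseteq\Gamma$, the programs
$$\min\ \mathbf x^TM_0\mathbf x\quad\text{subject to}\quad \mathbf x^TM_\gamma\mathbf x=1\ \text{ for all }\gamma\in\Gamma'.\tag{5}$$
A *regular critical point* of (5) is a feasible $\mathbf x$ at which the vectors $M_\gamma\mathbf x$, $\gamma\in\Gamma'$, are linearly independent and the Lagrange condition holds, that is, $M_0\mathbf x$ lies in their span. Write $G(\lambda):=M_0+\sum_{\gamma\in\Gamma'}\lambda_\gamma M_\gamma$.

**Theorem 3.** *For each regular critical point $\mathbf x$ of (5) there is a real solution $\lambda$ of*
$$\det G(\lambda)=0,\qquad \operatorname{tr}\big(\operatorname{adj}G(\lambda)\,(M_\gamma-M_\nu)\big)=0\quad(\gamma,\nu\in\Gamma')\tag{6}$$
*such that $G(\lambda)\mathbf x=0$ and $\mathbf x^TM_0\mathbf x=-\sum_{\gamma\in\Gamma'}\lambda_\gamma$.*

In [1], this result is reached through a dual program and a second application of Lagrange multipliers. It is enough to notice that $\operatorname{adj}G(\lambda)$ is a multiple of $\mathbf x\mathbf x^T$.

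## 5 Optimal scheduling

The procedure `dynprog` [1, Algorithm 6] optimizes the choices in Definition 2. For each $i$, it takes $\gamma^\star(\bar{\mathbf x}_0;\Gamma^i)$ and computes the part of (1) incurred while that schedule runs. If the schedule ends before $T_f$, the procedure calls itself on the remaining interval. Otherwise it adds the terminal term of (1). It returns the cheapest of the $m$ resulting schedules.

Call (2) *stabilizable* if every initial state is driven to zero by some schedule, which may depend on that state. The last theorem of [1, Section 5] assumes stabilizability and fixes $\varepsilon>0$ and compact sets of initial means and covariances. It asserts that some finite list of admissible sets brings `dynprog` within $\varepsilon$ of the optimal cost on those compact sets. The following result implies that assertion.

**Theorem 4.** *Suppose that (2) is stabilizable, and let $N$ be an integer with $N\min_d\Delta^d>T_f$. There are $m=D^N$ admissible sets for which, for every $\bar{\mathbf x}_0$ and $P_0$, the schedule returned by `dynprog` minimizes (1) over all perception schedules. Continuing it with the SP² strategy solves Problem 1.*

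**Remark 2.** The proof in [1] uses a continuity estimate for the cost and a partition of the initial data. Neither is needed, because (1) depends only on the first $N$ modes and we can build one admissible set for each possible beginning. Like the original, Theorem 4 is an existence result. With these sets, `dynprog` performs an exhaustive search, and we claim no gain in running time.

## 6 Examples

### 6.1 Double integrator

For the double integrator of [1, Section 6.1], a set of schedules with $R=1.142$ is reported. Taking that value as given, Theorem 2 permits $\rho=\sqrt R$. Each schedule selected from this set by (3) therefore multiplies $\bar{\mathbf x}^TM_0\bar{\mathbf x}$ by at most $1/R\approx0.876$.

### 6.2 Infinitely many admissible sets

The list in Theorem 1 is finite, as it is in [1], and this hypothesis cannot be dropped. Take
$$n=1,\quad A=0,\quad B=C=M_0=1,\quad (\Delta^1,L^1)=(1,1),\quad (\Delta^2,L^2)=(2,-\tfrac13).$$
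Then $\Lambda_1=2$ and $\Lambda_2=1/3$.

Since $\log2/\log3$ is irrational, the numbers $2^a3^{-b}$ with positive integers $a,b$ accumulate at $1$ from below. For each $j\ge1$ there is thus a schedule $\gamma^j$ with
$$\exp(-2^{-j})<\Lambda^{\gamma^j}<1.$$
Each singleton $\{\gamma^j\}$ is admissible. If these sets are used in turn from $\bar{\mathbf x}_0=1$, the state decreases strictly from one decision to the next. Yet it exceeds $\exp(-\sum_{j\ge1}2^{-j})=e^{-1}$ at every decision.

## 7 Conclusion

The stability of SP² follows from the fact that finitely many admissible sets leave a common margin around one unit ball. This margin gives exponential decay of the expected state, and the admissibility test of [1] already measures it. For stabilizable systems, any finite initial segment can be built into an admissible set. Hence, with enough sets, the SP² strategy attains the optimal finite-horizon cost.

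## Appendix A. Proofs

### A.1 Proof of Theorem 1

The open set $\bigcap_{i=1}^m\operatorname{int}(\mathbb S^\star_{\Gamma^i})$ contains the compact unit ball, so it contains a closed ball of some radius $\rho>1$. Thus, for any $\mathbf x\neq0$ and any $i$, the point $\rho\mathbf x/\|\mathbf x\|$ lies in $\mathbb S_\gamma$ for some $\gamma\in\Gamma^i$, which means that
$$\|\Lambda^\gamma\mathbf x\|\le\|\mathbf x\|/\rho .$$
The minimizer (3) satisfies this inequality too, trivially so when $\mathbf x=0$. Hence $\|\bar{\mathbf x}[k_j]\|\le\rho^{-j}\|\bar{\mathbf x}_0\|$ for all $j$. If $k_j\le k<k_{j+1}$, then $k-k_j<\ell$ and $k<(j+1)\ell$, so
$$\|\bar{\mathbf x}[k]\|\le K^\ell\|\bar{\mathbf x}[k_j]\|\le K^\ell\rho^{-\lfloor k/\ell\rfloor}\|\bar{\mathbf x}_0\|.\qquad∎$$

### A.2 Proof of Theorem 2

The set $\mathbb S^\star_\Gamma$ is closed and has $0$ in its interior. Its boundary is closed, so $R=R(\Gamma)$ is positive and is attained when finite. If $\Gamma$ is admissible, then $\mathbb S_0$ contains no boundary point, and therefore $R>1$.

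Conversely, the open ball of radius $\sqrt R$ is connected, contains $0$ and misses $\partial\mathbb S^\star_\Gamma$. It therefore lies in $\operatorname{int}(\mathbb S^\star_\Gamma)$, so $R>1$ implies admissibility.

Being closed, $\mathbb S^\star_\Gamma$ also contains every closed ball of finite radius $\rho\le\sqrt R$. Appendix A.1 uses only that $\rho>1$ and that each $\mathbb S^\star_{\Gamma^i}$ contains this ball. ∎

### A.3 Proof of Theorem 3

The Lagrange condition gives $\lambda$ with $G\mathbf x=0$, where $G=G(\lambda)$. Feasibility gives $\mathbf x\ne0$, so $\det G=0$. It also gives
$$0=\mathbf x^TG\mathbf x=\mathbf x^TM_0\mathbf x+\sum_{\gamma\in\Gamma'}\lambda_\gamma.$$

We claim that $\operatorname{adj}G=c\,\mathbf x\mathbf x^T$ for some real $c$. If $\operatorname{rank}G\le n-2$, all minors of order $n-1$ vanish, and $c=0$ works. Otherwise $\ker G=\mathbb R\mathbf x$, and the identity $G\operatorname{adj}G=(\det G)I=0$ shows that every column of $\operatorname{adj}G$ is a multiple of $\mathbf x$. Since $\operatorname{adj}G$ is symmetric, the claim follows.

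Consequently $\operatorname{tr}\big((\operatorname{adj}G)M_\gamma\big)=c\,\mathbf x^TM_\gamma\mathbf x=c$ for every $\gamma\in\Gamma'$, which gives (6). ∎

### A.4 Proof of Theorem 4

Fix $\nu\in\{1,\dots,D\}^N$. For each $\mathbf x$, stabilizability from the state $\Lambda^\nu\mathbf x$ gives a finite schedule $\gamma$ with $\|\Lambda^{\nu\oplus\gamma}\mathbf x\|<1$. As $\gamma$ varies, the open sets
$$\{\mathbf x:\|\Lambda^{\nu\oplus\gamma}\mathbf x\|<1\}\subset\mathbb S_{\nu\oplus\gamma}$$
therefore cover the compact set $\mathbb S_0$. Choose a finite subcover. The corresponding schedules $\nu\oplus\gamma$ form an admissible set $\Gamma^\nu$, all of whose members begin with $\nu$. These $D^N$ sets do not depend on $\bar{\mathbf x}_0$ or $P_0$.

Every schedule has $\tau_N>T_f$, so its first $N$ modes determine both the sampling instants in $[0,T_f]$ and the law of the state on that interval. For given $\bar{\mathbf x}_0$ and $P_0$, all schedules beginning with $\nu$ thus have the same cost $J_\nu$. The minimum of (1) is $\min_\nu J_\nu$.

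Each member of $\Gamma^\nu$ lasts beyond $T_f$. Hence `dynprog` makes no recursive call, obtains $J_\nu$ from $\Gamma^\nu$, and returns a schedule of cost $\min_\nu J_\nu$. Continuing with SP² leaves this cost unchanged and gives $\bar{\mathbf x}[k]\to0$ by Theorem 1. ∎

## References

[1] R. Aldana-López, R. Aragüés and C. Sagüés. Latency vs precision: stability preserving perception scheduling. *Automatica*, 155:111123, 2023. arXiv:2401.13585.

[2] M. Fiacchini and M. Jungers. Necessary and sufficient condition for stabilizability of discrete-time linear switched systems: a set-theory approach. *Automatica*, 50(1):75–83, 2014.

[3] D. P. Stanford and J. M. Urbano. Some convergence properties of matrix sets. *SIAM Journal on Matrix Analysis and Applications*, 15(4):1132–1140, 1994.

[4] Z. Sun and S. S. Ge. *Switched Linear Systems: Control and Design*. Springer, 2005.

[5] R. M. Jungers and P. Mason. On feedback stabilization of linear switched systems via switching signal control. *SIAM Journal on Control and Optimization*, 55(2):1179–1198, 2017. arXiv:1601.08141.

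[6] C. P. Dettmann, R. M. Jungers and P. Mason. Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems. arXiv:2002.10369, 2020.

[7] N. Noroozi, R. Geiselhart, L. Grüne and F. R. Wirth. Control of discrete-time nonlinear systems via finite-step control Lyapunov functions. arXiv:1908.09660, 2019.
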